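\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Rinse: Preconditioned Stochastic Optimization Needs Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex guarantees of Shampoo and AdaGrad rely on a projection that implementations leave out. We determine what preconditioning can achieve without it. We allow the preconditioner to be an arbitrary function of the second-moment statistics of the gradients, and study the $n\times n$ problems on which projected one-sided Shampoo has regret $O(\sqrt T)$. The optimal regret is of order $\min\{n,T\}^{\alpha}\sqrt T$, where $\alpha$ depends only on the form of weight decay. It equals $1/2$ with no decay, $1/4$ with scalar decay as in AdamW, and $0$ with matrix-valued decay. Thus, without weight decay, no such preconditioner improves on gradient descent in the worst case. The separation persists for a fixed convex objective. Without decay, every symmetric method, including Shampoo and Adam under any tuning, can be held at constant error for $n^{\Omega(1)}$ steps. A simple method with constant scalar decay has error $O(T^{-1/4})$ in every dimension.
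\end{abstract}

\section{Introduction}

Adaptive optimizers multiply the gradient by a preconditioner built from the second moments of past gradients. AdaGrad \cite{duchi,ms} and Adam \cite{adam} use entrywise squares. Shampoo, due to Gupta, Koren and Singer \cite{shampoo}, uses the matrices $GG\tr$ and $G\tr G$. The theoretical case for this family is that it can remove a factor of the dimension from the convergence rate of gradient descent.

The usual regret bounds for these methods contain the largest distance $D$ between an iterate and the comparator. Gupta et al.\ observe that $D$ might grow with time, and that a projection in the preconditioned norm would control it. They omit the projection because it is expensive. Practitioners omit it as well, and commonly shrink the weights by a scalar factor on each step instead \cite{adamw}. It is therefore unclear how much of the promised gain belongs to the preconditioner, and how much to a step that is not executed.

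In this paper we answer this question for the whole family at once. Without weight decay, none of the worst-case gain survives, however the preconditioner is chosen. Scalar weight decay recovers exactly half of it, on a logarithmic scale. Matrix-valued decay recovers all of it.

The obstruction is that second moments do not record signs. A preconditioner cannot tell whether a run of small gradients has cancelled out or has carried a coordinate far away. When the gradients in that coordinate later grow, the method has two options. It can keep its step size and oscillate, or reduce its step size and leave the coordinate stranded. Scalar decay brings the coordinate back, but erases progress in every other coordinate too.

\subsection{Results for matrices}

We consider updates of the form
\begin{equation}\label{eq:template}
M_t=\beta M_{t-1}+G_t,\qquad W_{t+1}=\Lambda_tW_t-\cP_t(M_t),\qquad W_1=M_0=0,
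\end{equation}
where $G_t\in\R^{n\times n}$ is the gradient, $\cP_t$ is the preconditioner and $\Lambda_t$ is the decay. Both $\cP_t$ and $\Lambda_t$ may depend on second-moment statistics in any way. The comparator has spectral norm at most $1$, and $G_tG_t\tr\preceq\Sigma^2$ for an unknown matrix $\Sigma\succeq0$ of trace at most $1$. Up to constant factors, the optimal regret is as follows.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Weight decay & $n\le T$ & $n\ge T$\\
\hline
None, $\Lambda_t=I$ & $n^{1/2}\,T^{1/2}$ & $T$\\
Scalar, $\Lambda_t=\lambda_tI$ & $n^{1/4}\,T^{1/2}$ & $T^{3/4}$\\
Matrix & $T^{1/2}$ & $T^{1/2}$\\
\hline
\end{tabular}
\end{center}

The first row is attained by plain gradient descent, and the last by dual averaging. Our contributions are the lower bound in the first row and both bounds in the second. The rate $T^{3/4}$ is attained by Algorithm~1, which we call Rinse. Its preconditioner is a matrix analogue of the running maximum used in AdaMax and AMSGrad \cite{adam,reddi}.

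\begin{center}
\fbox{\begin{minipage}{0.72\textwidth}
Initialize $W_1=0$; $H=I/n$; $\gamma=T^{-1/2}$; $\eta=T^{-1/4}$\\
\textbf{for} $t=1,\dots,T$ \textbf{do}\\
\hspace*{1em} Obtain the gradient $G_t$ at $W_t$\\
\hspace*{1em} \textbf{while} $\|H^{-1}G_t\|_2>1$ \textbf{do}\\
\hspace*{2.5em} $y\gets$ a top unit eigenvector of $H^{-1}G_tG_t\tr H^{-1}$\\
\hspace*{2.5em} $H\gets H+yy\tr/n$\\
\hspace*{1em} $H_t=H$\\
\hspace*{1em} $W_{t+1}=(1-\gamma)(W_t-\eta H_t^{-1}G_t)$
\end{minipage}}\\[4pt]
Algorithm 1: Rinse, matrix case.
\end{center}

Section~\ref{sec:stoch} shows that weight decay remains necessary when the objective is one fixed convex function. Section~\ref{sec:tensor} treats tensors and full-matrix preconditioners.

\subsection{Related work}

Xie et al.\ \cite{xie} and An et al.\ \cite{asgo} sharpened the analysis of \cite{shampoo} for a one-sided variant. With projection onto the unit spectral ball, its regret is $O(\Tr L_T^{1/2})$, where $L_T=\sum_tG_tG_t\tr$. This is $O(\sqrt T)$ on our problem class. Jiang et al.\ \cite{leon} and Kovalev \cite{kovalev} obtain comparable bounds without projections, by replacing the gradient step with a form of dual averaging \cite{nesterov,duchi}. Our results show that some departure from \eqref{eq:template} with scalar decay and fixed $\beta<1$ is unavoidable.

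The closest lower bound is due to Orabona and P\'al \cite{op}, who showed that mirror descent with decreasing adaptive step sizes can have linear regret on unbounded domains. Fang et al.\ \cite{fang} repair this failure by mixing each iterate with the initial point. The idea that shrinkage compensates for a changing step size comes from this line of work. Counterexamples are also known for Adam \cite{reddi} and Muon \cite{muonfail}. These negative results concern particular algorithms. Levy and Duchi \cite{ld} prove lower bounds for all fixed linear preconditioners, on domains whose geometry no quadratic norm captures. On our problems an optimal fixed preconditioner exists, namely $\Sigma^{-1}$, and the difficulty lies in learning it.

Unprojected AdaGrad does converge on smooth convex functions with exact gradients \cite{tp,liu}. Weight decay has been studied as an implicit norm constraint \cite{xl}, and nonconvex rates are known for Shampoo with decay \cite{ldl}. We know of no earlier bounds that separate the forms of decay uniformly over all preconditioning rules.

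\section{Background and technical tools}

We write $\|X\|_2$ for the spectral norm, $\|X\|_*$ for the nuclear norm, $\odot$ for the entrywise product and $\ip XY=\Tr(X\tr Y)$. For $H\succeq0$ let $\|X\|_H^2=\Tr(X\tr HX)$, so that $\|X\|_H^2\le\|X\|_2^2\Tr H$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

\subsection{Online and stochastic convex optimization}

A sequence $G_1,\dots,G_T$ has \emph{envelope} $\Sigma\succeq0$ if $G_tG_t\tr\preceq\Sigma^2$ for all $t$. It is \emph{admissible} if it has an envelope of trace at most $1$. In that case $\|G_t\|_*\le1$. The regret is
\[
\mathcal R_T=\max_{\|U\|_2\le1}\ \sum_{t=1}^T\ip{G_t}{W_t-U}.
\]
This bounds the regret for convex losses with gradients $G_t$, with equality for linear losses. Random signs in a single entry give the classical lower bound $c\sqrt T$ for every algorithm.

An \emph{admissible stochastic problem} consists of a convex function $f$ that has a minimizer in the unit spectral ball, and a gradient oracle. The conditional mean of $G_t$ given the past is a subgradient of $f$ at $W_t$, and all outputs of the oracle have one fixed envelope of trace at most $1$. The law of the noise may depend on the past. By convexity, the average iterate and a uniformly random iterate both have expected error at most $\E\mathcal R_T/T$.

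\subsection{Second-moment methods}

A \emph{second-moment method} is an update \eqref{eq:template} with $\beta\in[0,1]$, in which $\cP_t$ is a linear operator on $\R^{n\times n}$ satisfying $\ip X{\cP_t(X)}\ge0$ for all $X$. The pair $(\Lambda_t,\cP_t)$ is an arbitrary deterministic function of $n,T,t$ and the list of matrices
\[
XX\tr,\quad X\tr X,\quad X\odot X\qquad\text{for }X=G_1,M_1,\dots,G_t,M_t.
\]
The method has \emph{no decay} if $\Lambda_t=I$, \emph{scalar decay} if $\Lambda_t=\lambda_tI$ with $\lambda_t\in[0,1]$, and \emph{matrix decay} if $\Lambda_t\in\R^{n\times n}$ is unrestricted.

The scalar class contains AdaGrad, RMSProp, Adam, AMSGrad and AdamW. It contains one- and two-sided Shampoo with any exponents, averaging or delays, and orthogonalized momentum, for which $\cP_t(X)=\eta_t(M_tM_t\tr)^{-1/2}X$. Schedules for the step size and the decay are arbitrary.

\subsection{Probabilistic inequalities}

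\begin{lemma}\label{lem:pz}
Let $X=c_0+\sum_sc_s\xi_s$, where the $\xi_s$ are independent signs with $|\E\xi_s|\le1/2$. Then $\E(X-\E X)^4\le3(\Var X)^2$, and $|X|\ge\frac12\sqrt{\E X^2}$ with probability at least $1/15$.
\end{lemma}
\begin{proof}
A sign with mean $m$ has variance $1-m^2$ and fourth central moment $(1-m^2)(1+3m^2)$. The latter is at most $3(1-m^2)^2$ when $|m|\le1/2$, and expanding the fourth power gives the first claim. By the Minkowski and Cauchy--Schwarz inequalities, $\E X^4\le(1+\sqrt3)^2(\E X^2)^2\le8(\E X^2)^2$. The Paley--Zygmund inequality for $X^2$ now gives probability at least $9/128$.
\end{proof}

\begin{lemma}[{\cite[Theorem 10.2]{bill}}]\label{lem:max}
Let $Z_1=0$ and $0=v_1\le\dots\le v_m$. If $\E(Z_t-Z_s)^4\le(v_t-v_s)^2$ for all $s\le t\le m$, then $\Pr(\max_t|Z_t|\ge z)\le Cv_m^2/z^4$ for every $z>0$.
\end{lemma}

\section{Analysis of the regret for matrices}

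This section establishes the table from the introduction.

\begin{theorem}\label{thm:main}
Let $\alpha=1/2$ for no decay, $\alpha=1/4$ for scalar decay, and $\alpha=0$ for matrix decay. For each of the three classes and all $n,T\ge1$:
\begin{enumerate}
\item[(i)] Some method in the class, with $\beta=0$, has $\mathcal R_T\le50\min\{n,T\}^\alpha\sqrt T$ on every admissible sequence.
\item[(ii)] Every method in the class has $\mathcal R_T\ge c(1-\beta)^3\min\{n,T\}^\alpha\sqrt T$ on some admissible sequence of diagonal matrices.
\end{enumerate}
\end{theorem}

A few remarks are in order. The method knows the horizon and the bounds on the comparator and on $\Tr\Sigma$, so no choice of hyperparameters avoids (ii). The hard gradients are diagonal, so an envelope assumption on $G_t\tr G_t$ would not help either. Some dependence on $\beta$ is necessary for scalar decay, because $\beta=1$ and $\lambda_t=0$ turn \eqref{eq:template} into dual averaging.

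The guarantee $O(\Tr L_T^{1/2})$ of the projected method also holds when there is no small envelope. Against this stronger benchmark, even scalar decay gains nothing.

\begin{theorem}\label{thm:data}
Let $T\ge n^2$. For every method with scalar decay there is a sequence with $\|G_t\|_*\le1$ and $\Tr L_T^{1/2}\le\sqrt T$ on which $\mathcal R_T\ge c(1-\beta)^3\sqrt{nT}$.
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

Fix a method with scalar decay and $\beta<1$, and put $\kappa=1/(1-\beta)$. We choose the magnitudes of all gradients first, which determines all coefficients of the method. We choose the signs afterwards.

Composing a method with a constant rescaling of its input gives another method in the same class. It therefore suffices to meet the constraints on the gradients up to absolute constant factors. Let $d\le n$, and identify $g\in\R^d$ with a diagonal matrix padded with zeros.

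A \emph{step} consists of two rounds, with gradients $g_t$ and $-\beta g_t$. The momentum is then $g_t$ in the first round and $0$ in the second. In this subsection $t$ counts steps. A \emph{schedule} is an array of magnitudes $a_{t,i}=|g_{t,i}|$. The statistics available to the method depend only on the schedule. Any rounds left over at the end receive zero gradients.

Let $x_t\in\R^d$ be the diagonal of the iterate before step $t$. Let $\lambda',\lambda''$ be the decay factors of the two rounds, and let $P'$ be the compression of the first preconditioner to the diagonal. Then
\[
x_{t+1}=\lambda_tx_t-P_tg_t,\qquad\text{where now }\lambda_t=\lambda'\lambda''\text{ and }P_t=\lambda''P'.
\]
The loss in the step is $(1-\beta\lambda')\ip{g_t}{x_t}+\beta\ip{g_t}{P'g_t}$, and the last term is nonnegative. Hence, for all $u\in[-1,1]^d$,
\begin{equation}\label{eq:reduce}
\kappa\mathcal R_T\ge\sum_t\big(\omega_t\ip{g_t}{x_t}-\ip{g_t}{u}\big),
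\qquad\omega_t=1+(\kappa-1)(1-\lambda')\in[1,\kappa].
\end{equation}

Put $p_{t,i}=(P_t)_{ii}\ge0$ and $\lambda_{s,t}=\prod_{s<r<t}\lambda_r$. For an array $h$ with $|h_{t,i}|\le a_{t,i}$, define
\[
A(h)=\sum_{t,i}h_{t,i},\qquad Q(h)=\sum_i\sum_{s<t}\omega_t\lambda_{s,t}\,p_{s,i}\,h_{s,i}h_{t,i}.
\]
We use such arrays in two ways. Any $h$ is a \emph{cycle play} of value $-Q(h)$. If $h\ge0$ and $\sum_tp_{t,i}h_{t,i}\le1$ for every $i$, then $h$ is also a \emph{drift play} of value $A(h)$.

The \emph{leak} of an interval $J$ of steps is $\sigma=\kappa\sum_{t\in J}(1-\lambda_t)$. For $s<t$ in $J$,
\begin{equation}\label{eq:leak}
1-\sigma\le\omega_t\lambda_{s,t}\le1+\sigma.
\end{equation}
Our first lemma says that plays separated by enough leak can all be converted into regret.

\begin{lemma}\label{lem:harvest}
Divide a schedule into consecutive \emph{episodes}, all but the last of which have leak greater than $1/16$. Choose one play supported in each episode, and let $V$ be the sum of their values. Then some choice of signs gives $\mathcal R_T\ge V/(73\kappa^3)$.
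\end{lemma}
\begin{proof}
Let $\Psi$ be the maximum of the right side of \eqref{eq:reduce} over $u$ and the signs. With the coefficients held fixed, that expression is affine in each $g_{t,i}$. So $\Psi$ is also its maximum over the box $|g_{t,i}|\le a_{t,i}$. Take $g_{t,i}=-u_ih_{t,i}$ and average over uniform $u\in\{\pm1\}^d$. The off-diagonal entries of $P_t$ drop out, leaving $\Psi\ge A(h)-Q(h)$.

Sum the cycle plays with independent fair signs. Then $A$ has mean zero and the cross terms of $Q$ have mean zero. So the total value of the cycle plays is at most $\Psi$.

Now let $h$ be the sum of the drift plays. Over any episode but the last, the product of the $\lambda_t$ is at most $\rho=e^{-1/(16\kappa)}$. Therefore
\[
\sum_{s<t}\lambda_{s,t}\,p_{s,i}h_{s,i}\le1+\frac1{1-\rho}\le18\kappa,
\]
which gives $Q(h)\le18\kappa^2A(h)$. Using the array $h/(36\kappa^2)$ we get $\Psi\ge A(h)/(72\kappa^2)$. Thus $V\le73\kappa^2\Psi$.
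\end{proof}

The next lemma is the core of the argument. It raises the magnitudes on a shrinking set of coordinates, gradually enough that any substantial reduction of the step size can be exploited.

\begin{lemma}\label{lem:trial}
Let $k=32^L\le d/2$ for an integer $L\ge1$, and let $N$ be a positive multiple of $k$. Any schedule can be extended by a \emph{trial} of at most $6N$ steps with the following properties.
\begin{enumerate}
\item[(a)] During the trial $a_{t,i}\le1/d+\nu_i$, where $\nu_i\ge0$ and $\sum_i\nu_i\le33k/d$.
\item[(b)] The trial supports a play of value at least $\sqrt N/4$.
\item[(c)] Call the trial \emph{calm} if its leak is at most $1/16$. A calm trial supports a play of value at least $\frac1{128}k\sqrt{N/d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The trial has phases $l=0,\dots,L+1$. Phase $l$ lasts $2N_l$ steps. It uses magnitude $a_l$ on a set $S_l$ and magnitude $1/d$ elsewhere, where
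\[
N_l=N/2^l,\quad a_l=16^l/d\quad(l\le L),\qquad N_{L+1}=N,\quad a_{L+1}=k/d.
\]
Start with $S_0=\{1,\dots,d\}$. After phase $l$, let $\mu_{l,i}$ be a median of $p_{t,i}$ over the phase, and let $q_l$ be a median of $\mu_{l,i}$ over $i\in S_l$. For $l\le L$, let $S_{l+1}$ consist of $k/32^l$ coordinates of $S_l$ with $\mu_{l,i}\ge q_l$. End with one more step that repeats the last magnitudes. The length is at most $6N$, and $\sum_{l\ge1}|S_l|a_l\le33k/d$ gives (a).

We describe three plays.

\emph{Small step sizes.} At least $d/2$ coordinates have $N$ steps in phase $0$ with $p_{t,i}\le q_0$. On these steps set $h_{t,i}=\min\{1/d,1/(Nq_0)\}$. This is a drift play of value at least
\begin{equation}\label{eq:drift}
\tfrac12\min\{N,d/q_0\}.
\end{equation}

\emph{Large step sizes.} At least half of the coordinates in $S_l$ have $N_l$ steps in phase $l$ with $p_{t,i}\ge q_l$. For each such coordinate, keep the steps of the more frequent parity, so that the pairs $(t,t+1)$ are disjoint. If $l\in\{0,L+1\}$ we may set $(h_{t,i},h_{t+1,i})=\pm(a_l,-a_l)$. One pair has value $\omega_{t+1}p_{t,i}a_l^2\ge q_la_l^2$. Averaging over independent signs for the pairs shows that there is a cycle play of value at least
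\begin{equation}\label{eq:osc}
\tfrac14|S_l|\,N_l\,a_l^2\,q_l\qquad(l=0\text{ or }l=L+1).
\end{equation}
Part (b) follows from \eqref{eq:drift} if $q_0\le d/\sqrt N$, and from \eqref{eq:osc} with $l=0$ otherwise.

\emph{Decreasing step sizes.} Suppose $q_{l+1}<q_l$. At least half of the coordinates $i\in S_{l+1}$ have $\mu_{l+1,i}\le q_{l+1}$. Fix one, and let $m=N_la_l=8^lN/d$. On $N_l$ steps $s$ of phase $l$ with $p_{s,i}\ge q_l$, set $h_{s,i}=a_lq_l/p_{s,i}\le a_l$. On $N_{l+1}$ steps $t$ of phase $l+1$ with $p_{t,i}\le q_{l+1}$, set $h_{t,i}=-m/N_{l+1}$. This is allowed because $m\le N_{l+1}a_{l+1}$.

Let $\sigma_l$ be the leak of these two phases, and suppose $\sigma_l\le1$. By \eqref{eq:leak}, the pairs within the two phases contribute at most $(1+\sigma_l)q_lm^2/2$ and $(1+\sigma_l)q_{l+1}m^2/2$ to $Q$. The pairs across the phases contribute at most $-(1-\sigma_l)q_lm^2$. Since $q_{l+1}<q_l$, coordinate $i$ has value at least
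\begin{equation}\label{eq:transfer}
\tfrac12m^2\big((1-4\sigma_l)q_l-q_{l+1}\big).
\end{equation}

Now let the trial be calm. Each phase is counted in at most two of the $\sigma_l$, so $\sum_l4\sigma_l\le1/2$. Put $v=k\sqrt{N/d}$, and note that $v\le N$. If $q_0\le d/v$, then \eqref{eq:drift} is at least $v/2$. Otherwise consider the inequalities
\[
q_{l+1}\ge(1-4\sigma_l-2^{-l-3})\,q_l\qquad(l=0,\dots,L).
\]
As long as they hold, the medians stay at least $q_0/4$. If they all hold, \eqref{eq:osc} with $l=L+1$ is at least $q_0Nk^2/(16d^2)$. If the first failure is at $l$, summing \eqref{eq:transfer} over half of $S_{l+1}$ gives a cycle play of value at least
\[
\frac{k}{2\cdot32^l}\cdot\frac{64^lN^2}{2d^2}\cdot2^{-l-3}\cdot\frac{q_0}4=\frac{q_0kN^2}{128d^2}\ge\frac{q_0Nk^2}{128d^2}.
\]
In both cases the value is at least $q_0v^2/(128d)\ge v/128$.
\end{proof}

With these two lemmas we obtain the lower bounds.

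\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The classical bound covers matrix decay, and also the case where $\min\{n,T\}$ is bounded by a constant. Otherwise let $d\ge1024$ be the largest power of $1024$ not exceeding $\min\{n,T/12\}$, and let $r=\lfloor T/(12d)\rfloor$. Then $rd\ge T/24$. All trials will have $N=rk$, and their parameters $k$ will sum to at most $d$. So they use at most $T$ rounds, and by Lemma~\ref{lem:trial}(a) they have a diagonal envelope of trace at most $34$.

With no decay, every trial is calm. A single trial with $k=d/32$ has a play of value at least $cd\sqrt r$, which is of order $\sqrt{dT}$. Apply Lemma~\ref{lem:harvest}.

With scalar decay, start from $k=\sqrt d$. After a calm trial, multiply $k$ by $32$. After any other trial, end the episode and return to $k=\sqrt d$. Stop as soon as the parameters $k$ sum to at least $d/64$. Every trial then has $k\le d/2$, and the sum is at most $d$.

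Give each trial the weight $w=k\sqrt r\,d^{-1/4}$. The weights have three properties:
\begin{equation}\label{eq:ladder}
\begin{gathered}
w\le k\sqrt{N/d};\qquad w\le\sqrt N\text{ in the first trial of an episode};\\
w\text{ grows by a factor of }32\text{ from trial to trial within an episode}.
\end{gathered}
\end{equation}
If an episode has no calm trial, it consists of one trial and we use Lemma~\ref{lem:trial}(b). Otherwise its last calm trial carries at least $1/34$ of its weight, and we use Lemma~\ref{lem:trial}(c). By Lemma~\ref{lem:harvest}, the regret is at least $c\kappa^{-3}\sum w$. Finally, $\sum w\ge d^{3/4}\sqrt r/64\ge cd^{1/4}\sqrt T$.
\end{proof}

Theorem~\ref{thm:data} follows from a different sequence of trials, given in Appendix~\ref{app:data}.

\subsection{Upper bounds}

Let $H_0=I/n$, let $H_t$ be as in Algorithm~1, and put $\Delta_t=H_t-H_{t-1}\succeq0$ and $Y_t=H_t^{-1}G_t$. The inner loop ensures that $\|Y_t\|_2\le1$. We show that it does so with bounded trace.

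\begin{lemma}\label{lem:env}
On an admissible sequence, $\Tr H_t\le6$ for all $t$. In particular, the inner loop runs at most $5n$ times in total. The same holds if the loop is continued until $\|H^{-1}G_s\|_2\le1$ for every $s\le t$, using any violating $G_s$ for the update.
\end{lemma}
\begin{proof}
Let $B=(\Sigma^2+I/n^2)^{1/2}$. Then $B\succeq I/n$, $\Tr B\le2$ and $\|B^{-1}G_s\|_2\le1$. Consider $\Phi(H)=\Tr(HB^{-1}H)$. Initially $\Phi\le1=\Tr H$.

In an update, $y$ is a left singular vector of $H^{-1}G_s$ with singular value above $1$. Thus $Hy=G_sz$ with $\|z\|\le1$, and $\|B^{-1}Hy\|\le1$. The update increases $\Tr H$ by $1/n$, and increases $\Phi$ by
\[
\frac2n\,y\tr B^{-1}Hy+\frac1{n^2}\,y\tr B^{-1}y\le\frac3n.
\]
Hence $\Phi\le3\Tr H$ throughout. By Cauchy--Schwarz, $(\Tr H)^2\le\Phi\Tr B\le6\Tr H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\|U\|_2\le1$. We use the standard identity
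\begin{equation}\label{eq:omd}
2\eta\ip G{W-U}=\|W-U\|_H^2-\|W-\eta H^{-1}G-U\|_H^2+\eta^2\|G\|_{H^{-1}}^2.
\end{equation}

\emph{No decay.} Gradient descent with $H=I$ and $\eta=\sqrt{n/T}$ has regret at most $\sqrt{nT}$. Staying at $0$ has regret at most $T$.

\emph{Scalar decay, $n\ge T$.} Use Algorithm~1. By induction, $\|W_t\|_2\le\eta/\gamma=T^{1/4}$. By convexity,
\[
\|W_{t+1}-U\|_{H_t}^2\le\|W_t-\eta Y_t-U\|_{H_t}^2+6\gamma.
\]
Also $\|G_t\|^2_{H_t^{-1}}=\|Y_t\|_{H_t}^2\le6$ and $\sum_t\Tr\Delta_t\le5$. Summing \eqref{eq:omd} gives
\[
2\eta\sum_t\ip{G_t}{W_t-U}\le\|U\|^2_{H_0}+\sum_t\|W_t-U\|_{\Delta_t}^2+6(\gamma+\eta^2)T\le33\sqrt T.
\]
So $\mathcal R_T\le17T^{3/4}$, whatever the value of $n$.

\emph{Scalar decay, $n\le T$.} Keep a stale copy $\bar H$, initially $H_0$, and let $E_t=H_t-\bar H$. If $\Tr E_t\le n^{-1/2}$, set $W_{t+1}=W_t-\eta\bar H^{-1}G_t$. Otherwise restart: set $W_{t+1}=0$ and $\bar H=H_t$. There are at most $6\sqrt n$ stretches between restarts. Since $G_t=\bar HY_t+E_tY_t$ and $\bar H\succeq I/n$,
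\[
\|G_t\|^2_{\bar H^{-1}}\le12+2n(\Tr E_t)^2.
\]
Over the restart rounds, the traces $\Tr E_t$ sum to at most $5$. So the right side sums to at most $14T+50n\le64T$. Summing \eqref{eq:omd} over each stretch, including its restart round, gives $\mathcal R_T\le18\sqrt n/\eta+32\eta T$. Take $\eta=n^{1/4}/\sqrt T$.

\emph{Matrix decay.} Use the second form of the loop in Lemma~\ref{lem:env}, and set
\[
W_{t+1}=H_t^{-1}H_{t-1}W_t-\eta Y_t=-\eta H_t^{-1}\sum_{s\le t}G_s.
\]
Then $\|W_t\|_2\le\eta T$. The point $W_{t+1}$ minimizes $\sum_{s\le t}\ip{G_s}W+\|W\|_{H_t}^2/(2\eta)$. Since the $H_t$ increase, the be-the-leader lemma \cite{kv} gives $\sum_t\ip{G_t}{W_{t+1}-U}\le\|U\|^2_{H_T}/(2\eta)\le3/\eta$. Moreover,
\[
\ip{G_t}{W_t-W_{t+1}}=\ip{Y_t}{\Delta_tW_t}+\eta\|Y_t\|_{H_t}^2\le\eta T\Tr\Delta_t+6\eta.
\]
With $\eta=T^{-1/2}$ the regret is at most $14\sqrt T$.
\end{proof}

\section{Stochastic optimization of a fixed function}\label{sec:stoch}

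A regret lower bound does not rule out fast convergence on a fixed objective. We now rule it out for methods without decay, under a mild symmetry condition.

Call a method without decay \emph{symmetric} if, on diagonal gradients, it changes the $i$th diagonal entry of the iterate by $-p_{t,i}(M_t)_{ii}$, where:
\begin{itemize}
\item the numbers $p_{t,i}\ge0$ depend only on the magnitudes $|(G_s)_{jj}|$, for $s\le t$ and all $j$;
\item coordinates with identical histories of magnitudes receive equal values $p_{t,i}$.
\end{itemize}
Shampoo, diagonal AdaGrad, RMSProp, Adam and AMSGrad are symmetric. In this section $t$ counts rounds again.

\begin{theorem}\label{thm:stoch}
Consider a symmetric method without decay, with any $\beta\in[0,1]$, and let $n,T\ge2$.
\begin{enumerate}
\item[(i)] If $n\ge CT^9$, there is an admissible stochastic problem on which, with probability at least $0.99$,
\[
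\min_{t\le T}f(W_t)-\min f\ge c.
\]
\item[(ii)] If $T\ge n^2$, there is an admissible stochastic problem on which
\[
\E f(W_t)-\min f\ge c\sqrt{n/T}\qquad\text{for every }t\le T.
\]
\end{enumerate}
\end{theorem}

Gradient descent matches (ii). In contrast, Theorem~\ref{thm:main} gives methods with scalar decay whose random iterate has expected error $O(T^{-1/4})$ in case (i) and $O(n^{1/4}/\sqrt T)$ in case (ii). Adding scalar decay therefore makes dimension-free convergence possible.

Both constructions use the same kind of oracle. Given magnitudes $a_{t,i}$ and a subgradient $\nabla$ with $|\nabla_i|\le a_{t,i}$, it returns a diagonal matrix with independent entries $g_{t,i}=\pm a_{t,i}$ of mean $\nabla_i$. We call $\nabla_i/a_{t,i}$ the \emph{bias}. For a fixed sequence of magnitudes,
\begin{equation}\label{eq:linear}
(W_t)_{ii}=-\sum_{s<t}\pi_{s,t,i}\,g_{s,i},\qquad\pi_{s,t,i}=\sum_{s\le r<t}p_{r,i}\beta^{r-s}.
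\end{equation}
The coefficients $\pi_{s,t,i}$ are nonnegative and nondecreasing in $t$.

We prove (i) here and (ii) in Appendix~\ref{app:stoch}. The objective in (i) is a maximum of pieces attached to nested groups of coordinates. Progress on one piece pushes out a smaller group, which the method cannot yet distinguish, and this raises the next piece.

\begin{proof}[Proof of Theorem~\ref{thm:stoch}(i)]
\emph{The function.} Let $\delta_l=2^{-l-4}$ and $D_l=2^{(3/2)^l-1}$. Let $L$ be the least index with $D_L\ge T$. Then $D_L^2\le2T^3$ and $L=O(\log\log(2T))$. Define
\[
K_L=C_1T^5,\qquad K_l=\big\lceil2D_{l+1}^2/(\delta_lD_l)^2\big\rceil K_{l+1}\quad(l<L),
\]
where $C_1$ is a large absolute integer. Then $K_0\le K_LD_L^2\,2^{O(L^2)}\le CT^9\le n$. Choose sets of coordinates $S_0\supset\dots\supset S_L$ with $|S_l|=K_l$. With $x_i=1+W_{ii}$, define
\[
y_l=\frac{\sum_{i\in S_l}x_i}{K_lD_l},\qquad F_l=y_l-\delta_ly_{l+1}\quad(l<L),\qquad F_L=\frac{\sum_{i\in S_L}|x_i|}{K_LD_L}.
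\]
Let $\phi=\max_{l\le L}F_l$ and $f=\eps\phi$, for a small absolute constant $\eps\le1/60$. Then $f\ge0=f(-I)$. Downward induction on $l$ gives $y_l\le2\phi$. Consequently
\begin{equation}\label{eq:Z}
Z_l:=y_l+\delta_ly_{l+1}\le(1+4\delta_l)\,\phi\qquad(l<L).
\end{equation}

Put $e_l=1/(K_lD_l)$, which increases with $l$, and $b_l=\delta_le_{l+1}$. The choice of $K_l$ gives
\begin{equation}\label{eq:push}
b_l\ge2e_l,\qquad\frac{\delta_lb_l}{2D_{l+1}}\ge\frac{e_l}{D_l},\qquad K_lb_l\le\frac{3D_{l+1}}{\delta_lD_l^2}.
\end{equation}
For $l<L$, the gradient of $F_l$ is zero outside $S_l$. It equals $e_l$ on $S_l\setminus S_{l+1}$ and $e_l-b_l\le-b_l/2$ on $S_{l+1}$.

\emph{The oracle.} In its \emph{first mode}, the oracle takes the least index $l_t$ attaining the maximum at $W_t$. It uses the gradient of $\eps F_{l_t}$, with magnitude $2\eps b_{l_t}$ on $S_{l_t}$ and zero elsewhere. All biases are at most $1/2$ in absolute value. Signs are generated from independent uniform variables $U_{t,i}\in[0,1]$: a sign of bias $\theta$ is positive when $U_{t,i}\le(1+\theta)/2$.

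For any fixed word $\mathbf l\in\{0,\dots,L-1\}^{t-1}$, let $x^{\mathbf l}$ be the point obtained by using these indices in rounds $1,\dots,t-1$, whether or not they attain the maximum. Let the \emph{top} of the word be its largest letter, or $0$ for the empty word. By symmetry, all coordinates in $S_{\rm top}$ share the coefficients in \eqref{eq:linear}. In particular, the entries $x_i^{\mathbf l}$ for $i\in S_L$ are i.i.d. Let $r(\mathbf l)$ be their root mean square.

At the first round $\tau$ with $r(l_1,\dots,l_{\tau-1})\ge D_L/8$ or $l_\tau=L$, the oracle enters its \emph{second mode} for good. There it uses the fixed magnitudes
\[
\bar a_i=\sum_{l<L}2\eps b_l\mathbf 1\{i\in S_l\}+\frac{\mathbf 1\{i\in S_L\}}{2K_L}.
\]
These dominate every subgradient of $f$ and every magnitude of the first mode. The series $\sum_lD_{l+1}/(\delta_lD_l^2)$ converges, so by \eqref{eq:push} we have $\sum_i\bar a_i\le1$ for small $\eps$. The problem is thus admissible.

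\emph{The first mode.} Let $\zeta=1/(40L)$. Fix a word with $r(\mathbf l)<D_L/8$, and let a bar denote expectation at $x^{\mathbf l}$. For $i\in S_{\rm top}$ we have $\sum_s\pi_{s,t,i}^2a_{s,i}^2\le\frac43r(\mathbf l)^2\le D_L^2$. By McDiarmid's inequality, each of the bounds
\begin{equation}\label{eq:conc}
|y_l-\bar y_l|\le\zeta\quad({\rm top}\le l\le L),\qquad F_L\le\tfrac18+\zeta
\end{equation}
fails with probability at most $2\exp(-\zeta^2K_L/(2D_L^2))$. There are at most $(L+1)^T$ words. For large $C_1$, all these bounds hold together with probability at least $0.995$. Assume that they do.

Consider a round after which the top is $l$. Its step size is constant on $S_l$, and its mean momentum is a nonnegative combination of $\nabla F_0,\dots,\nabla F_l$. For $j<l$, the gradient $\nabla F_j$ is negative on $S_l$. A unit step along $-\nabla F_l$ lowers $y_l$ by at most $e_l/D_l$ and raises $y_{l+1}$ by at least $b_l/(2D_{l+1})$. By \eqref{eq:push}, the round does not decrease $\bar Z_l$. Also $\bar y_j\ge0$ for every $j$ above the top, since the mean gradients on $S_j$ have all been negative.

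Suppose now that an index $l<L$ is selected while the top is $j<l$. At that point $F_l=\phi$. By \eqref{eq:Z} and \eqref{eq:conc},
\[
\bar Z_l\ge\bar F_l\ge\phi-2\zeta\ge\frac{\bar Z_j}{1+4\delta_j}-4\zeta.
\]
Initially $\bar Z_0\ge1$, and the top changes at most $L-1$ times. One more use of \eqref{eq:Z} and \eqref{eq:conc} shows that, as long as $r<D_L/8$,
\[
\phi\ge\prod_l(1+4\delta_l)^{-1}-4\zeta L\ge e^{-1/2}-\tfrac1{10}>\tfrac12>F_L.
\]
So $f(W_t)\ge\eps/2$ for $t<\tau$, and the switch can only be caused by $r\ge D_L/8$.

\emph{The second mode.} Fix a word $\mathbf l$ of length $\tau-1$ with $r(\mathbf l)\ge D_L/8$, and fix $t\in[\tau,T]$. Let $x'$ be the point at time $t$ obtained by following $\mathbf l$ and then using the magnitudes $\bar a$ with fair signs. For $i\in S_L$, the monotonicity in \eqref{eq:linear} shows that $\E x'_i\ge\E x_i^{\mathbf l}\ge0$ and $\Var x'_i\ge\Var x_i^{\mathbf l}$. By Lemma~\ref{lem:pz}, $|x_i'|\ge D_L/16$ with probability at least $1/15$.

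In the second mode, the true biases on $S_L$ are at most $2K_L\eps e_L\le2\eps/T$ in absolute value. Call $i$ \emph{clean} if $|U_{s,i}-1/2|>\eps/T$ for all $s\le T$. This fails with probability at most $2\eps\le1/30$. For a clean coordinate, the true signs of the second mode equal the fair ones.

Each $i\in S_L$ is therefore clean and has $|x'_i|\ge D_L/16$ with probability at least $1/30$, independently of the others. By Hoeffding's inequality there are at least $K_L/60$ such coordinates, except with probability $e^{-cK_L}$. For large $C_1$, this holds for all $(\mathbf l,t)$ with probability at least $0.995$. Then $f(W_t)\ge\eps F_L\ge\eps/960$ for every $t\in[\tau,T]$.
\end{proof}

Two limitations should be noted. The noise in Theorem~\ref{thm:stoch} changes during the run, so the theorem does not address additive i.i.d.\ noise. Also, our lower bounds for scalar decay concern regret. We have not determined the optimal rate of scalar decay on a fixed function.

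\section{Tensors and full-matrix preconditioners}\label{sec:tensor}

\subsection{Tensors}

Let the parameters form an $n\times\dots\times n$ tensor of order at least two, and let ${\rm mat}_i(X)$ be the matricization of $X$ along mode $i$. Allow the method to see the entrywise squares and all the contractions ${\rm mat}_i(X)\,{\rm mat}_i(X)\tr$, as in the tensor form of Shampoo. Impose the envelope and comparator conditions on the first matricization.

Theorems~\ref{thm:main}, \ref{thm:data} and~\ref{thm:stoch} then hold with the same constants, for every order. The upper bounds apply to ${\rm mat}_1(W)$, since their proofs never use the number of columns. For the lower bounds, place each vector on the entries $(i,\dots,i)$. Every contraction of such a tensor is the diagonal matrix of its squared entries, so the statistics again reveal only magnitudes.

\subsection{Full-matrix preconditioners}

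Shampoo was designed to approximate full-matrix AdaGrad, so one may ask whether the approximation causes the lower bound. It does not. Call a method \emph{full-matrix} if $\cP_t$ may depend on the outer products ${\rm vec}(X)\,{\rm vec}(X)\tr$ for $X=G_s,M_s$ with $s\le t$. Such a method knows each gradient up to a single sign.

\begin{theorem}\label{thm:full}
If $T\ge4n^3$, every full-matrix method without decay has $\mathcal R_T\ge c(1-\beta)\sqrt{nT}$ on some admissible sequence.
\end{theorem}
\begin{proof}
Use the steps of Section~\ref{sec:lower} with $d=n$, so that \eqref{eq:reduce} holds with $\omega_t=\lambda_t=1$. Let $N$ be the largest perfect square not exceeding $T/4$. Then $N\ge T/16\ge n^3/4$, and so $\theta=\frac12\sqrt{n/N}\le1/n$.

Let $z_1,\dots,z_N$ be independent and uniform in $\{\pm1\}^n$. Let $v$ be an independent random vector with $\E vv\tr=I$ and $\sum_i|v_i|\le n$. Play $g_t=\xi_tz_t/n$, where the signs $\xi_t$ are conditionally independent with means $-\theta\ip{z_t}v$. The matrix $P_t$ depends only on $z_1,\dots,z_t$. Put $B_t=n^{-2}\sum_{s<t}\E\ip{z_s}{P_sz_s}$, which is nondecreasing, and let $B=B_{N+1}$. Given $v$ and the past, $g_t$ has mean $-\theta v/n$. Hence
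\[
\E\ip v{x_t}=\theta nB_t,\qquad\E\ip{g_t}{x_t}=-\theta^2B_t\ge-\theta^2B.
\]

First let $v$ be uniform in $\{\pm1\}^n$, and compare with $u=v$. This gives
\[
\kappa\,\E\mathcal R_T\ge N\theta(1-\theta B)=\tfrac12\sqrt{nN}\,(1-\theta B).
\]

Next let $v=\sqrt n\,e_j$ for a uniformly random coordinate vector $e_j$, and compare with $u=0$. Now $\E x_{N+1,j}=\theta\sqrt nB$. Append $N$ steps $g_t=\xi_te_j$, with signs chosen uniformly subject to having sum $\sqrt N$. These satisfy $\E\xi_s\xi_t=0$ for $s\ne t$, and the method cannot see them. The appended steps therefore have expected loss $\sqrt N\,\E x_{N+1,j}$, and
\[
\kappa\,\E\mathcal R_T\ge\theta B\sqrt{nN}-N\theta^2B=\tfrac12\sqrt{nN}\,\theta B.
\]
One of the two bounds is at least $\frac14\sqrt{nN}$. Both constructions have envelopes of trace at most $2$, and rescaling finishes the proof.
\end{proof}

\appendix
\section{Additional proofs}

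\subsection{Proof of Theorem~\ref{thm:data}}\label{app:data}

\begin{proof}
We may assume that $n$ exceeds a large constant. Let $d\ge1024$ be a power of $1024$, and let $N_0$ be a positive multiple of $d$. Both are chosen below.

Start each episode with $(k,N)=(\sqrt d,N_0)$. After a calm trial, multiply $k$ by $32$ if $k<d/32$, and otherwise multiply $N$ by $1024$. After any other trial, start a new episode. The weights $w=k\sqrt{N/d}$ satisfy \eqref{eq:ladder}. Stop once $\sum w\ge d\sqrt{N_0}$. Then there are at most $d$ trials, and $\sum w\le33d\sqrt{N_0}$. As in the proof of Theorem~\ref{thm:main}(ii), some choice of signs gives regret at least $c\kappa^{-3}d\sqrt{N_0}$.

Each trial has $N\le N_0+1024w^2/d$. So the schedule uses at most $C_2dN_0$ rounds, for an absolute constant $C_2$. By Lemma~\ref{lem:trial}(a), every gradient has nuclear norm at most $3$. The same lemma and the triangle inequality give
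\[
\Tr L_T^{1/2}\le\sqrt2\sum_i\Big(\sum_ta_{t,i}^2\Big)^{1/2}\le\sqrt{C_2dN_0}+\sum_{\rm trials}\frac{33k}d\sqrt{12N}\le C\sqrt{dN_0}.
\]
Take the largest $d\le n$, and then the largest $N_0$, for which $C_2dN_0\le T$. Since $T\ge n^2$, we have $d\ge cn$ and $dN_0\ge cT$. Rescaling the gradients by a constant completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}(ii)}\label{app:stoch}

\begin{proof}
Let $\delta\le1/20$ be a small absolute constant. Put $\eps=\delta\sqrt{n/T}\le\delta/\sqrt n$ and $a=1/(2n)$. Consider the coefficients \eqref{eq:linear} when all magnitudes equal $a$. Let $\tau$ be the first $t\le T$ at which some coordinate $j$ satisfies
\begin{equation}\label{eq:tau}
\eps\sum_s\pi_{s,t,j}\ge\delta n\qquad\text{or}\qquad a^2\sum_s\pi_{s,t,j}^2\ge\delta^2n.
\end{equation}
If there is none, set $\tau=T+1$ and $j=1$. Write $x_i=W_{ii}$, and define
\[
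u=\frac1{n-1}\sum_{i\ne j}x_i,\qquad v=\frac{x_j}{\sqrt n},\qquad f=\eps\max\{1-u-v,\ |v|\}.
\]
The minimum $0$ is attained at $x_j=0$ and $x_i=1$ for $i\ne j$. The oracle uses magnitude $a$ everywhere, except that coordinate $j$ has magnitude $1/2$ from round $\tau$ on. The problem is admissible, and all biases are at most $4\delta$ in absolute value.

Let $\mathbb P$ be the law of the run. Let $\mathbb P_1$ be its law when the oracle uses the gradient of $\eps(1-u-v)$ in all rounds before $\tau$. Under $\mathbb P_1$, the minimality of $\tau$ gives, at every $t<\tau$,
\[
0\le\E u,\ \E v\le2\delta,\qquad\Var u,\ \Var v\le2\delta^2.
\]
Let $Z_t$ be the centered value of $u$, or of $v$, at time $t<\tau$. The coefficients in \eqref{eq:linear} are nonnegative and nondecreasing, so $\Var(Z_t-Z_s)\le\Var Z_t-\Var Z_s$ for $s\le t$. Lemmas~\ref{lem:pz} and~\ref{lem:max} then show that $|u|,|v|\le1/5$ for all $t<\tau$, except with probability $C\delta^4$. On this event the first piece is the strict maximum before $\tau$, and $f\ge3\eps/5$. The two oracles agree until the event fails. So $\mathbb P$ and $\mathbb P_1$ are within $C\delta^4$ in total variation, and the claim holds for $t<\tau$.

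Let $\mathbb P_2$ be obtained from $\mathbb P_1$ by making the signs in coordinate $j$ fair from round $\tau$ on. The biases removed are at most $2\eps/\sqrt n$ in absolute value. By the chain rule, ${\rm KL}(\mathbb P_1\|\mathbb P_2)\le4T\eps^2/n=4\delta^2$. By Pinsker's inequality, the two laws are within $\sqrt2\,\delta$ in total variation.

Fix $t\ge\tau$. Under $\mathbb P_2$, the value of $v$ at time $t$ is a linear combination of independent signs. By \eqref{eq:tau} and the monotonicity of the coefficients, it has mean at least $\delta$ or variance at least $3\delta^2/4$. Lemma~\ref{lem:pz} gives $\mathbb P_2(|v|\ge\delta/3)\ge1/15$. Therefore
\[
\mathbb P\big(f(W_t)\ge\eps\delta/3\big)\ge\tfrac1{15}-\sqrt2\,\delta-C\delta^4\ge\tfrac1{30}
\]
for small $\delta$, which proves the claim for $t\ge\tau$.
\end{proof}

\end{document}
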